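# Tight Rates for Convex Optimization from Noisy Comparisons (and an Accelerated Method)

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning systems are often tuned from pairwise preferences, which become unreliable when the two options have similar quality. In a standard model of this effect, comparing two points whose objective values differ by $t$ gives the right answer with an advantage of at least order $t^p$. For smooth, strongly convex objectives in $d$ dimensions, Jamieson, Nowak and Recht (2012) showed that reaching error $\epsilon$ takes between $d/\epsilon^{2p}$ and roughly $d^{2p+1}/\epsilon^{2p}$ comparisons. We prove that the answer is $\Theta(d^{p+1}/\epsilon^{2p})$. This holds for memoryless noise when $0<p\le1$, and for every $p>0$ when the noise may depend on earlier queries. Our upper bound shows that a comparison acts, on average, like a normalized gradient, even between points too far apart to reveal a directional derivative. Adding momentum gives accelerated rates for both strongly convex and convex functions. Finally, we determine, up to logarithmic factors, the accuracy that can be reached in high dimension with a judge who cannot perceive small differences.

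## 1 Introduction

When an objective reflects human judgement, its values and gradients are rarely available, but we can ask which of two candidates is better [15]. The answers are noisy, and the noise is greatest when the candidates are nearly tied. Since an optimizer produces closer and closer ties as it converges, this regime determines its cost.

Jamieson et al. [3] formalized the problem by assuming only that a difference of size $t$ is reported correctly with an advantage of at least order $t^p$. For smooth, strongly convex functions, they proved that the optimal error after $T$ comparisons lies between $(d/T)^{1/(2p)}$ and, up to logarithms, $d\,(d/T)^{1/(2p)}$. This fixes the dependence on $T$ but leaves a gap of a factor $d$.

Sharper results are known when the noise has more structure. Shamir [12] proved that $\Omega(d^2/\epsilon^2)$ noisy function values are necessary, which gives a lower bound for $p=1$. Kumagai [4] nearly attained this rate when the preference probability is a fixed smooth function, or *link*, of the difference in values. Saha et al. [10, 11] analysed normalized gradient estimates built from comparisons. For links that vanish to order $p$, they obtained the rates $\tilde O(\epsilon^{-2p})$ and $\tilde O(\epsilon^{-4p})$ in the strongly convex and convex cases. For exact comparisons, accelerated methods were recently given by Richtárik and Mahran [8] and Lobanov [5]. To our knowledge, the dependence on $d$ under the assumption of [3] has remained open for every $p>0$.

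In this paper, we show that neither bound of [3] is tight. The optimal error is their geometric mean,
$$\Theta\Big(\sqrt d\,(d/T)^{1/(2p)}\Big).$$
We first prove an inequality for the mean of a noisy comparison (Section 3). The algorithm of [3] has to resolve differences of order $\epsilon/d$, whereas this inequality lets us work with differences of order $\epsilon/\sqrt d$. In Section 4, we use it to design an accelerated method.

In Section 5, we prove the matching lower bound. For $p\le1$ it uses a fixed, known link, so it closes the gap in the memoryless model of [3]. For $p>1$ it uses noise that depends on earlier queries, which our algorithm also tolerates. A second lower bound quantifies the effect of the condition number. Section 6 applies the results to specific noise models.

## 2 Background

We minimize a differentiable function $f:\mathbb R^d\to\mathbb R$ with minimizer $x^*$ and minimum $f^*$. For all $x,y$ we assume
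$$\tfrac{\mu}{2}\|y-x\|^2\;\le\; f(y)-f(x)-\langle\nabla f(x),y-x\rangle\;\le\;\tfrac L2\|y-x\|^2 .$$
The right inequality is $L$-smoothness. The left one is convexity when $\mu=0$ and strong convexity when $\mu>0$. In the latter case, $Q=L/\mu$ is the condition number, and we are given $x_0$ with $f(x_0)-f^*\le\epsilon_0$. A point $x$ is *$\epsilon$-optimal* if $f(x)-f^*\le\epsilon$.

We access $f$ only through comparisons. Let $\beta:[0,\infty)\to[0,1]$ be nondecreasing, with $\beta(0)=0$. On a query $(x,y)$ with $D=f(x)-f(y)$, the oracle returns $s\in\{-1,1\}$ such that
$$\operatorname{sign}(D)\,\mathbb E[s\mid\text{past and current query}]\;\ge\;\beta(|D|). \tag{1}$$
The oracle is *memoryless* if this conditional mean depends only on $f$ and $(x,y)$. It is a *link* if the mean depends only on $D$. Condition (1) lets the oracle be more accurate on some queries than on others, which can bias a gradient estimate. The noise of [3] is the power law
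$$\beta(t)=\min\{\beta_0,\,(t/\sigma)^p\}. \tag{2}$$
Our algorithms know $\beta$ and the problem parameters. The symbols $c,C,C_0$ denote positive absolute constants.

Given a resolution $\Delta>0$ and an integer $\ell\ge1$, a *vote* on a pair is the majority of $\lceil 2\ell/\beta(\Delta)^2\rceil$ repeated comparisons. The vote *fails* if $|D|\ge\Delta$ and its result differs from $\operatorname{sign}(D)$. By the Azuma–Hoeffding inequality, this has conditional probability at most $e^{-\ell}$. We assume nothing about the result when $|D|<\Delta$.

## 3 The mean of a noisy comparison

In this section, we show what a single vote reveals about $f$. Fix lengths $0<h\le r$ and an integer $\ell\ge2\log(800r/h)$, and set
$$\nu=\frac{h}{\sqrt{8d\ell}},\qquad \Delta=\frac{Lh^3}{4r\ell\sqrt{8d}} . \tag{3}$$
A *probe* at $x$ draws $u\sim N(0,I_d)$, holds a vote on $(x+\nu u,\,x-\nu u)$ with result $s$, and returns $su$. Estimators of this form appear in [10]. The following lemma is proved in Appendix A.1.

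**Lemma 1.** *Under $L$-smoothness and convexity, the conditional mean $m$ of a probe at $x$, given the past, satisfies $\|m\|\le0.8$. Moreover, for every $z$ with $\|x-z\|\le r$ and $f(x)-f(z)\ge Lh^2$,*
$$\langle m,x-z\rangle\;\ge\;\frac{f(x)-f(z)-Lh^2}{2\,(\|\nabla f(x)\|+Lh)}-\frac h{100}.$$

For comparison, the exact normalized gradient has inner product at least $(f(x)-f(z))/\|\nabla f(x)\|$ with $x-z$. The lemma does not require individual votes to agree with the sign of $\langle\nabla f(x),u\rangle$.

The reason is that both the signal and the error come from near-ties. Gaussian integration by parts writes the signal as a positive combination of gradients at the nearly tied pairs, and these are also the pairs on which votes are unreliable. The probability of a near-tie therefore multiplies both terms, and we never need an upper bound on it.

## 4 Accelerated descent under noisy comparisons

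The algorithm runs in stages, each of which halves the error. A stage receives a target $\epsilon$, a ball $\mathcal B$ of radius $R$ containing $x^*$, and a point $y_0$ with error at most $2\epsilon$. Let $A=LR^2/\epsilon$, choose a momentum parameter $\lambda\in[A^{-1/2},1]$, and use (3) with
$$h=\sqrt{\frac{\lambda\epsilon}{32L}},\qquad r=2\lambda R,\qquad\text{so that}\qquad \Delta=\frac{\epsilon}{4096\,\ell}\sqrt{\frac{\lambda}{dA}} .$$
Let $\mathrm{LS}(a,b)$ denote $\ell$ rounds of ternary search on the segment $[a,b]$, using one vote per round. Starting with $v_0$ at the centre of $\mathcal B$, the updates are
$$\begin{aligned}
w_k&=\mathrm{LS}(y_k,v_k),\\
x_k&=(1-\lambda)w_k+\lambda v_k,\\
g_k&=\text{the average of }200d\text{ probes at }x_k,\\
v_{k+1}&=\Pi_{\mathcal B}\big(v_k-\tfrac{h}{50\lambda}\,g_k\big),\\
y_{k+1}&=\mathrm{LS}\big(w_k,\;x_k-h\,g_k/\|g_k\|\big).
\end{aligned}$$
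Here $\Pi_{\mathcal B}$ is the Euclidean projection. A stage makes $\ell$ runs of $N=\lceil10^5\lambda A\rceil$ iterations from the same start. It returns the winner of a knockout tournament among all the points $w_k$.

The scheme couples a descent step with a mirror step [1] through a line search [6]. A related normalized scheme is used for exact comparisons in [8]. A batch of $O(d)$ probes leaves sampling noise of constant relative size in $g_k$. As in the analysis of Vaswani et al. [14], momentum tolerates this because the noise has mean zero and enters the potential through its second moment.

The next two theorems are proved in Appendices A.2 and A.3.

**Theorem 1 (Strongly convex).** *Under $L$-smoothness, $\mu$-strong convexity and condition (1), let $\lambda\in[Q^{-1/2},1]$, $J=\lceil\log_2(\epsilon_0/\epsilon)\rceil$ and $\ell_j=\log(2Q(j+1)/\alpha)$. With probability at least $1-\alpha$, the method finds an $\epsilon$-optimal point using at most*
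$$C\,d\lambda Q\sum_{j=0}^{J-1}\ell_j^3\;\beta\!\left(\frac{c\,2^j\epsilon}{\ell_j}\sqrt{\frac{\lambda}{dQ}}\right)^{-2}$$
*comparisons.*

**Theorem 2 (Convex).** *Under $L$-smoothness, convexity and condition (1), let $\|x_0-x^*\|\le R$, $A=LR^2/\epsilon\ge4$, $\lambda\in[A^{-1/2},1]$ and $\ell_*=\log(A/\alpha)$. With probability at least $1-\alpha$, the method finds an $\epsilon$-optimal point using at most*
$$C\,d\lambda A\,\ell_*^3\;\beta\!\left(\frac{c\,\epsilon}{\ell_*}\sqrt{\frac{\lambda}{dA}}\right)^{-2}$$
*comparisons.*

The parameter $\lambda$ trades the number of votes against their resolution. Ignoring logarithms, $\lambda=Q^{-1/2}$ gives the accelerated count of $d\sqrt Q$ votes per stage, at resolution $\epsilon/(Q^{3/4}\sqrt d)$. The choice $\lambda=1$ uses $dQ$ votes at the coarser resolution $\epsilon/\sqrt{dQ}$. None of the logarithms involves $d$.

## 5 Lower bounds

In this section, algorithms may be randomized and may query anywhere in $\mathbb R^d$. An algorithm with a budget of $T\ge1$ comparisons *succeeds* if it returns an $\epsilon$-optimal point with probability at least $2/3$ for every admissible function and oracle.

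### 5.1 Dependence on the dimension

**Theorem 3 (Dimension).** *Let $\beta$ be the power law (2) with $p>0$ and $\beta_0\le1/2$. Let $Q\ge3$, $d\ge200$ and $\epsilon\le\epsilon_0/34$. Every successful algorithm has*
$$T\;\ge\;c_p\,d\;\beta\big(800\,\epsilon/\sqrt d\big)^{-2},$$
*where $c_p>0$ depends only on $p$. If $p\le1$, this holds even when the oracle is known to be the link $\operatorname{sign}(D)\beta(|D|)$.*

The proof is in Appendix A.5. As in [12], we hide a vector in a bounded perturbation of a quadratic. The difficulty is that partial knowledge of this vector lets the algorithm create differences much larger than $\epsilon/\sqrt d$. We track a subspace that records the directions in which this happens. The information gained through these directions can then be charged to the cost of finding them.

### 5.2 Dependence on the condition number

**Theorem 4 (Conditioning).** *Let $\beta$ be arbitrary, $Q\ge51$, $0<\ell\le d/Q$ and $\epsilon\le\epsilon_0/4$. Every algorithm that succeeds against memoryless oracles has*
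$$T\;\ge\;\frac1{100}\min\left\{e^{\ell/2},\;\beta\Big(1280\,\epsilon\sqrt{\ell/(dQ)}\Big)^{-2}\right\}.$$

Thus the resolution $\epsilon/\sqrt{dQ}$ in Theorem 1 is optimal up to logarithmic factors in high dimension. The proof, in Appendix A.6, hides the minimizer by concentration of measure, as Singer and Vondrák [13] and Risteski and Li [9] do for erroneous function values.

## 6 Noise models in practice

### 6.1 Power-law noise

Combining Theorems 1 and 3 gives our main conclusion, proved in Appendix A.7.

**Corollary 1.** *Let $\beta$ be the power law (2) with $p>0$ and $\beta_0\le1/2$, and let $Q\ge3$ and $d\ge200$. For all sufficiently small $\epsilon$, the optimal number of comparisons is*
$$\Theta\big(d^{p+1}(\sigma/\epsilon)^{2p}\big).$$
*For all sufficiently large $T$, the minimax expected error is $\Theta\big(\sigma\sqrt d\,(d/T)^{1/(2p)}\big)$. The constants depend only on $p$ and $Q$. When $p\le1$, both statements also hold for the class of memoryless oracles.*

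For growing $Q$, the leading term of Theorem 1 is, up to logarithms,
$$d^{p+1}\,Q^{\min\{(3p+1)/2,\;p+1\}}\,(\sigma/\epsilon)^{2p}.$$
For convex functions, Theorem 2 with $\lambda=1$ gives $\tilde O(d^{p+1}\epsilon^{-(3p+1)})$. For $p>1$ this improves on the exponent $4p$ of [11], and it does not require a link.

### 6.2 Changing judges

Suppose that each answer follows a Bradley–Terry model with mean $\tanh(D/\sigma')$, where an adversary picks the temperature $\sigma'\in(0,\sigma]$ after seeing the query. Then (1) holds with $\beta(t)=\min\{1/2,\,t/(2\sigma)\}$. For fixed $Q$ and small $\epsilon$, Corollary 1 gives $O(d^2\sigma^2/\epsilon^2)$ comparisons. This matches the lower bound of [12] for function values with unbiased Gaussian noise.

### 6.3 Indifference thresholds

Suppose that the judge is correct when $|D|\ge\Delta_0$ and arbitrary otherwise. Theorem 1 with $\lambda=1$ reaches error $O(\Delta_0\sqrt{dQ}\,\log 2Q)$ with $\tilde O(dQ)$ comparisons per stage. Under the conditions of Theorem 4, an error below $\Delta_0\sqrt{dQ/\ell}/1280$ requires $e^{\ell/2}/100$ comparisons. Hence, for $51\le Q\le d/\log^2d$, the best error attainable with polynomially many comparisons is $\tilde\Theta(\Delta_0\sqrt{dQ})$.

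## 7 Conclusion

We showed that smooth, strongly convex minimization under power-law comparison noise costs $\Theta(d^{p+1}/\epsilon^{2p})$ queries, and that this rate is compatible with acceleration. Two cases are not settled. For *memoryless* oracles with $p>1$, Theorem 3 does not apply; there, in the range of Theorem 4, our bounds place the exponent of $d$ between $p$ and $p+1$. The exact exponent of the condition number also remains open.

## A Proofs

### A.1 Proof of Lemma 1

We use two facts about $u\sim N(0,I_d)$ and a bounded, locally Lipschitz function $F$ with integrable gradient. They are Gaussian integration by parts and the Gaussian $L^1$ Poincaré inequality [7]:
$$\mathbb E[F(u)u]=\mathbb E\nabla F(u),\qquad \mathbb E|F-\mathbb EF|\le\sqrt{\pi/2}\;\mathbb E\|\nabla F\| .$$

All expectations below are conditional on the past. For any unit vector $e$, we have $\langle m,e\rangle\le\mathbb E|\langle u,e\rangle|=\sqrt{2/\pi}$, so $\|m\|\le0.8$.

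**Notation.** Let $\delta=Lh^2$, $\eta=e^{-\ell}$ and $\Lambda=8r\sqrt\ell$. By (3), $\Lambda=2\nu\delta/\Delta$. Since $\sqrt\ell\le e^{\ell/2}$,
$$\Lambda\eta\le8re^{-\ell/2}\le h/100 .$$
Let $D(u)=f(x+\nu u)-f(x-\nu u)$, let $I=\mathbf 1\{|D|<\Delta\}$, and let $a=\mathbb EI$. Let $F$ be $D/\Delta$ clipped to $[-1,1]$. With $g_\pm=\nabla f(x\pm\nu u)$, almost everywhere
$$\nabla F=\frac{\Lambda}{\delta}\,I\,\frac{g_++g_-}2 .$$

**Moments on near-ties.** For any $X$ and $t\geq0$, we have $\mathbb E[IX]\le ta+\mathbb E(X-t)_+$. For $X=\|u\|^2$, take $t=4(d+\ell)$, and use $(X-t)_+\le4e^{(X-t)/4}$ and $\mathbb Ee^{X/4}=2^{d/2}$. For $X=|\langle u,e\rangle|$, take $t=2\sqrt\ell$, and use $\mathbb E(X-t)_+\le e^{-t^2/2}$. This gives
$$\mathbb E[I\|u\|^2]\le8d\ell\,(a+\eta),\qquad \mathbb E\big[I\,|\langle u,e\rangle|\big]\le2\sqrt\ell\,a+\eta . \tag{4}$$

**The signal.** A gradient at a nearby point is an inexact subgradient at $x$, as in [2]. Indeed, convexity from $x\pm\nu u$ to $z$ and smoothness from $x\pm\nu u$ to $x$ give
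$$\langle g_\pm,x-z\rangle\ge f(x)-f(z)-\tfrac L2\nu^2\|u\|^2 .$$
Write $\Gamma=(f(x)-f(z))/\delta\ge1$. Integration by parts, (4) and $8d\ell L\nu^2=\delta$ yield
$$\mathbb E[F\,\langle u,x-z\rangle]\ge\Lambda\big(a\Gamma-\tfrac12(a+\eta)\big).$$

**The error.** The guarantee on votes gives $|\mathbb E[s\mid u]-F|\le2I+2\eta$. By (4),
$$\big|\mathbb E[(s-F)\langle u,x-z\rangle]\big|\le2r(2\sqrt\ell\,a+\eta)+2r\eta\le\tfrac12\Lambda(a+\eta).$$
Combining the last two displays,
$$\langle m,x-z\rangle\ge\Lambda a\,(\Gamma-1)-h/100. \tag{5}$$

**A lower bound on $a$.** The function $F$ is odd, so $\mathbb EF=0$. Also $\mathbb E|F|\ge1-a$. Let $\gamma=\|\nabla f(x)\|/(Lh)$. Smoothness gives $\|g_\pm\|\le Lh\gamma+L\nu\|u\|$. Cauchy–Schwarz and (4) give $\nu\,\mathbb E[I\|u\|]\le h(a+\eta)$. The Poincaré inequality now yields
$$1-a\le\sqrt{\pi/2}\;\frac\Lambda h\big(a(1+\gamma)+\eta\big).$$
Since $\Lambda/h\ge8$ and $\Lambda\eta/h\le1/100$, it follows that $1\le1.4\,\Lambda a(1+\gamma)/h+0.02$. Hence $\Lambda a\ge h/(2(1+\gamma))$. Substituting this in (5) proves the lemma. ∎

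### A.2 Analysis of one stage

Let $3\mathcal B$ be the ball of radius $3R$ with the same centre as $\mathcal B$.

**Lemma 2.** *Suppose that $A\ge1$, $x^*\in\mathcal B$, $y_0\in3\mathcal B$ and $f(y_0)-f^*\le2\epsilon$. Let $\alpha\in(0,1]$ and $\ell=\lceil C_0\log(2A/\alpha)\rceil$. A stage uses $O(d\lambda A\ell^3/\beta(\Delta)^2)$ comparisons and returns a point of $3\mathcal B$. This point is $\epsilon$-optimal with probability at least $1-\alpha$.*

*Proof.* Let $\delta=Lh^2=\lambda\epsilon/32$, and note that $r/h=8\sqrt{2\lambda A}\ge1$. For a large enough $C_0$,
$$\ell\ge2\log(800r/h),\quad (3/2)^\ell\ge1536A^{3/2},\quad 2^\ell\ge\ell N,\quad 2^{-\ell}+3\ell^2Ne^{-\ell}\le\alpha .$$
A stage holds at most $\ell N(200d+2\ell+1)$ votes, which gives the stated cost.

Write $x_k^+=x_k-hg_k/\|g_k\|$. If $y_k\in3\mathcal B$, then $w_k\in3\mathcal B$, and $x_k$ is within $3R(1-\lambda)+\lambda R=3R-r$ of the centre. Thus $x_k^+$ and $y_{k+1}$ lie in $3\mathcal B$. By induction, all iterates do.

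**Line searches.** Each round votes on the two trisection points and discards the outer third next to the point voted larger. If the vote does not fail, convexity shows that the minimum over the remaining segment rises by at most $\Delta$. The segment initially has length at most $6R$, and $f$ is $4LR$-Lipschitz on $3\mathcal B$. If no vote fails, any point of the final segment therefore exceeds the original minimum by at most
$$\ell\Delta+24LR^2(2/3)^\ell\le\delta/2+\delta/2=\delta .$$

**The potential.** Fix one run. Let $\mathcal E_k$ be the event that no line-search vote has failed up to the computation of $w_k$, and that $f(w_i)-f^*>\epsilon/2$ for all $i\le k$. Define
$$\Phi_k=\frac{25\lambda^2}{h^2}\|v_k-x^*\|^2+\frac{f(w_k)-f^*}{100\,\delta},$$
$$\Psi_k=\frac{25\lambda^2}{h^2}\|v_{k+1}-x^*\|^2+\frac{\min\{f(w_k),f(x_k^+)\}+2\delta-f^*}{100\,\delta}.$$
Both are nonnegative, and $\Phi_{k+1}\le\Psi_k$ on $\mathcal E_{k+1}$. We condition on the history up to $w_k$, assume $\mathcal E_k$, and show that
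$$\mathbb E\Psi_k\le\Phi_k-1/50. \tag{6}$$

Let $\bar m$ be the average of the conditional means of the $200d$ probes. It satisfies both inequalities of Lemma 1. The difference $g_k-\bar m$ is an average of martingale differences, so it has mean zero and $\mathbb E\|g_k-\bar m\|^2\le1/200$. In particular, $\mathbb E\|g_k\|^2\le1$. Since projection is nonexpansive,
$$\mathbb E\Psi_k-\Phi_k\le-\frac\lambda h\,\mathbb E\langle\bar m,v_k-x^*\rangle+0.03-\frac{\mathbb E\big(f(w_k)-f(x_k^+)\big)_+}{100\,\delta}. \tag{7}$$

Set $q=(f(x_k)-f(w_k))/\delta$ and $\gamma=\|\nabla f(x_k)\|/(Lh)$. Since $x_k\in[y_k,v_k]$, the line search ensures $q\ge-1$. Let $z=(1-\lambda)w_k+\lambda x^*$. Then $x_k-z=\lambda(v_k-x^*)$ has norm at most $r$. By convexity, $f(z)\le f(w_k)-\lambda\epsilon/2=f(w_k)-16\delta$. Lemma 1 gives
$$\frac\lambda h\langle\bar m,v_k-x^*\rangle\ge\frac{q+15}{2(1+\gamma)}-0.01. \tag{8}$$

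*Case 1: $1+\gamma\le5(q+15)$.* The right side of (8) is at least $0.09$, so the right side of (7) is at most $-0.06$.

*Case 2: $1+\gamma>5(q+15)$.* Then $\gamma>69$. Let $e=\nabla f(x_k)/\|\nabla f(x_k)\|$. By smoothness, $f(x_k)-f(x_k-he)\ge(\gamma-\frac12)\delta$. Lemma 1, applied with the point $x_k-he$, gives
$$\langle\bar m,e\rangle\ge\frac{\gamma-3/2}{2(1+\gamma)}-0.01\ge0.4 .$$
By Markov's inequality, $\|g_k-\bar m\|\le0.1$ with probability at least $1/2$. In that event, $\langle g_k,e\rangle/\|g_k\|\ge0.3/0.9>1/5$, and smoothness gives
$$f(x_k^+)-f(w_k)\le\delta\big(q-\gamma/5+\tfrac12\big)\le-14\delta .$$
The right side of (8) is at least $-0.01$. So the right side of (7) is at most $0.01+0.03-0.07=-0.03$. This proves (6).

**Conclusion.** Summing (6) over $k$, and using $1/\lambda\le\lambda A$,
$$\sum_{k<N}\mathbb P(\mathcal E_k)\le50\,\mathbb E[\Phi_0\mathbf 1_{\mathcal E_0}]\le50\Big(800\lambda A+\frac{64/\lambda+1}{100}\Big)\le40050\,\lambda A .$$
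The events $\mathcal E_k$ are decreasing, so $\mathbb P(\mathcal E_{N-1})<1/2$, whatever happened in earlier runs. The line searches and the tournament use at most $3\ell^2N$ votes. With probability at least $1-2^{-\ell}-3\ell^2Ne^{-\ell}\ge1-\alpha$, none of these votes fails and some $w_k$ has error at most $\epsilon/2$. The tournament has at most $\ell$ rounds, and each raises the best remaining value by at most $\Delta$. Since $\ell\Delta\le\epsilon/2$, the winner is $\epsilon$-optimal. ∎

### A.3 Proofs of Theorems 1 and 2

**Strongly convex case.** Run stages $j=J-1,\dots,0$, with targets $\epsilon_j=2^j\epsilon$ and failure probabilities $\alpha/(2(j+1)^2)$. Centre the ball of stage $j$ at its starting point, with radius $R_j=\sqrt{4\epsilon_j/\mu}$. If the earlier stages succeeded, this ball contains $x^*$ by strong convexity. Every stage has $A=4Q$ and $\ell=O(\ell_j)$. Summing the costs and failure probabilities in Lemma 2 proves Theorem 1. ∎

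**Convex case.** Keep the ball of radius $R$ around $x_0$ in all stages. The initial error is at most $LR^2/2$, so $J=\lceil\log_2(A/2)\rceil$ stages suffice. Stage $j$ has $A_j=2^{-j}A\ge1$. Give it the momentum parameter $\lambda_j=\max\{\lambda,A_j^{-1/2}\}$ and failure probability $\alpha/J$. Every resolution is then at least $c\,\epsilon\sqrt{\lambda/(dA)}/\ell_*$, and $\sum_j\lambda_jA_j=O(\lambda A)$. Lemma 2 proves Theorem 2. ∎

### A.4 Oracles that reveal little

Let $\mathrm{kl}(b,\hat b)$ be the Kullback–Leibler divergence between sign variables with means $b$ and $\hat b$. Given a true difference $D$ and a prediction $\hat D$, set
$$b=\operatorname{sign}(D)\max\{\beta(|D|),\beta(2|\hat D|)\},\qquad \hat b=\operatorname{sign}(\hat D)\,\beta(2|\hat D|). \tag{9}$$
An answer with mean $b$ satisfies (1), while $\hat b$ depends only on the prediction.

**Lemma 3.** *If $\beta(2|D-\hat D|)\le1/2$, then $\mathrm{kl}(b,\hat b)\le6\,\beta(2|D-\hat D|)^2$. For the power law with $0<p\le1$ and $\beta_0\le1/2$, the same bound holds for*
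$$b=\operatorname{sign}(D)\beta(|D|),\qquad\hat b=\operatorname{sign}(\hat D)\beta(|\hat D|). \tag{10}$$

*Proof.* We use $\mathrm{kl}(b,\hat b)\le(b-\hat b)^2/(1-\hat b^2)$. In (9), if $|D-\hat D|<|\hat D|$, then the signs agree and $|D|<2|\hat D|$, so $b=\hat b$. Otherwise, $|D|$ and $2|\hat D|$ are both at most $2|D-\hat D|$. Then $|b|,|\hat b|\le\beta(2|D-\hat D|)\le1/2$, and the bound follows.

In (10), $|b-\hat b|\le2\beta(|D-\hat D|)$. This follows from the subadditivity of $\beta$ when the signs agree, and from its monotonicity when they do not. Finally, $|\hat b|\le1/2$. ∎

### A.5 Proof of Theorem 3

**The functions.** Let $\psi(x)=x/\sqrt{1+\|x\|^2}$, let $x_0=0$, and draw $\theta\sim N(0,I_d)$. Define
$$f_\theta(x)=1200\,\epsilon\left(\|x\|^2-\frac{\langle\theta,\psi(x)\rangle}{6\sqrt d}\right).$$
Call $\theta$ *good* if $\sqrt d/2\le\|\theta\|\le2\sqrt d$. By Chebyshev's inequality, this has probability at least $0.9$.

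For a unit vector $e$ and $n=\sqrt{1+\|x\|^2}$, the Hessian of $\langle e,\psi\rangle$ is
$$-\frac{ex^\top+xe^\top+\langle e,x\rangle I_d}{n^3}+\frac{3\langle e,x\rangle xx^\top}{n^5}.$$
Its norm is at most $6\|x\|/n^3\le3$. For good $\theta$, the Hessian of $f_\theta$ therefore has eigenvalues in $[1200\epsilon,3600\epsilon]$. Rescaling $x$ gives any prescribed $\mu$ and $L\ge3\mu$.

For $x=te$ with $t\ge0$ and $\|e\|=1$, the bound $\|\psi(x)\|\le t$ gives
$$f_\theta(x)\ge-1200\,\epsilon\,\frac{\langle\theta,e\rangle^2}{144\,d}. \tag{11}$$
So for good $\theta$, the initial error is at most $34\epsilon$. Evaluating at $\theta/(24\|\theta\|)$ shows that $f_\theta^*\le-2\epsilon$. By (11), the direction $e$ of any $\epsilon$-optimal point satisfies
$$\langle\theta,e\rangle^2\ge0.12\,d. \tag{12}$$

**The oracle.** Let $\tau=400\epsilon/\sqrt d$ and $B=\beta(2\tau)$. A query $(x,y)$ has
$$D=D_0+\tau\langle\theta,z\rangle,\qquad z=\tfrac12(\psi(y)-\psi(x)),$$
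where $\|z\|\le1$ and $D_0$ does not depend on $\theta$.

We maintain a subspace $S$, initially $\{0\}$. Split $z=z_S+z_\perp$ along $S$ and $S^\perp$, and put
$$\hat D=D_0+\tau\langle\theta,z_S\rangle,\qquad\xi=\langle\theta,z_\perp\rangle/\|z_\perp\|,$$
with $\xi=0$ if $z_\perp=0$. Then $|D-\hat D|\le\tau|\xi|$. Choose $t_0\ge1$, depending only on $p$, such that $6+2p\log t\le t^2/8$ for all $t\ge t_0$. Consider two processes.

- Under $P$, the answer has mean $b$. Then, with probability $\pi=\mathbf 1\{|\xi|\ge t_0\}\,\beta(2\tau|\xi|)^2$, the vector $z_\perp$ is added to $S$.
- Under $P_0$, the answer has mean $\hat b$. Then, with probability $B^2$, the vector $z_\perp$ is added to $S$.

We take $b,\hat b$ from (9) when $p>1$, and from (10) when $p\le1$. In both cases $P$ defines a valid oracle. When $p\le1$ this oracle is a link, and $S$ is only a device of the analysis. We regard $P$ and $P_0$ as joint laws of $\theta$, the algorithm's randomness, the answers and the additions to $S$.

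**Bounding the divergence.** By Lemma 3, one answer contributes at most
$$6\beta(2\tau|\xi|)^2\le6t_0^{2p}B^2+6\pi$$
to $\mathrm{KL}(P\|P_0)$. The decision whether to enlarge $S$ contributes at most
$$\pi\log\frac{\pi}{B^2}+\log\frac1{1-B^2}\le2p\,\pi\log|\xi|+2B^2,$$
where terms with $\pi=0$ vanish. With $K_p=6t_0^{2p}+2$, the sum of the two contributions is at most $K_pB^2+\pi\xi^2/8$.

Let $Z$ be the sum of $\xi^2$ over the additions to $S$. It equals the squared norm of the projection of $\theta$ on the final $S$, so its mean is finite. The chain rule gives
$$\mathrm{KL}(P\|P_0)\le K_pB^2T+\tfrac18\mathbb E_PZ. \tag{13}$$

**Changing the measure.** Let $Y$ be the value of $\xi^2$ obtained by using the algorithm's output in place of $z$, with the final $S$. Then $Z+Y$ is the squared norm of the projection of $\theta$ on a subspace containing the output. By (12), a successful algorithm has
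$$\mathbb E_P[Z+Y]\ge0.9\cdot\tfrac23\cdot0.12\,d=0.072\,d .$$

Under $P_0$, the process depends on $\theta$ only through its projection on $S$. Given the history and this projection, the remaining component of $\theta$ is a standard Gaussian in $S^\perp$. Hence $e^{\xi^2/4}$ has conditional mean at most $\sqrt2$ at every step, and
$$\mathbb E_{P_0}e^{(Z+Y)/4}\le\sqrt2\,\big(1+(\sqrt2-1)B^2\big)^T\le e^{1+B^2T}.$$
The Donsker–Varadhan inequality states that $\mathbb E_PX\le\mathrm{KL}(P\|P_0)+\log\mathbb E_{P_0}e^X$. We apply it to $X=(Z+Y)/4$, use (13), and move $\frac18\mathbb E_PZ$ to the left side. This gives
$$0.009\,d\le\tfrac18\mathbb E_P[Z+Y]\le(K_p+1)B^2T+1 .$$
For $d\ge200$, we conclude that $T\ge0.004\,d/((K_p+1)B^2)$. ∎

### A.6 Proof of Theorem 4

**The functions.** Let $R^2=(Q-1)/2\ge25$ and $\varrho^2=R^2+4$. Let $x_0=0$, and draw $\theta$ uniformly from the sphere of radius $R$. Define
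$$\chi(s)=\begin{cases}\varrho^2/4-s^2/2,&s\le\varrho/2,\\[2pt] \frac12(\varrho-s)_+^2,&s\ge\varrho/2,\end{cases}\qquad f_\theta(x)=4\epsilon\left(\frac{\|x\|^2}2-\chi(\|x-\theta\|)+\frac{\|x\|^2}{2R^2}\right).$$
Up to an affine function, the first two terms in the bracket equal $\omega(\|x-\theta\|)$. Here $\omega'(s)$ equals $2s$ on $[0,\varrho/2]$, equals $\varrho$ on $[\varrho/2,\varrho]$, and equals $s$ beyond. Their sum is therefore convex and $2$-smooth, and it attains its minimum $-1$ at $\theta/2$. It follows that $f_\theta$ has condition number at most $2R^2+1=Q$, that its initial error is at most $4\epsilon$, and that $f_\theta^*\le-3.5\epsilon$. Rescaling $x$ again gives the prescribed $\mu$ and $L$.

**Typical points.** Let $\zeta=R\sqrt{\ell/d}\le1$. Call $x$ *typical* if $|\langle\theta,x\rangle|\le\zeta\|x\|$. A fixed point is atypical with probability at most $2e^{-\ell/2}$.

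For $|a|\le\|x\|$, let $s(a)=(R^2+\|x\|^2-2a)^{1/2}$. Then $s(a)^2\ge R^2-1$, which gives $s(a)\ge\varrho/2$ and $(\varrho-s(a))_+\le5/R$. Consequently,
$$\chi(s(a))\le\frac{25}{2R^2}\le\frac12,\qquad\Big|\frac{d}{da}\chi(s(a))\Big|\le\frac{10}{R^2},$$
and $\chi(s(a))=0$ when $\|x\|\ge4$.

The first bound shows that typical points have $f_\theta(x)\ge-2\epsilon$, so they are not $\epsilon$-optimal. Let $\bar f$ be $f_\theta$ with $\|x-\theta\|$ replaced by $s(0)$. It does not depend on $\theta$. At typical points, the second bound and $R^2\ge Q/4$ give
$$|f_\theta(x)-\bar f(x)|\le4\epsilon\cdot\frac{40\zeta}{R^2}\le320\,\epsilon\sqrt{\ell/(dQ)} .$$

**The oracle.** Use (9) with $\hat D=\bar f(x)-\bar f(y)$. This oracle is memoryless. Let $B=\beta\big(1280\epsilon\sqrt{\ell/(dQ)}\big)$. We may assume $B\le1/2$ and $T\le e^{\ell/2}/100$, since otherwise the claim is immediate. Let $\mathcal A$ be the event that a queried point or the output is atypical.

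If all answers have mean $\hat b$, the transcript is independent of $\theta$. Then $\mathcal A$ has probability at most $(2T+1)\cdot2e^{-\ell/2}\le0.06$.

Under the true oracle, $\mathcal A$ has probability at least $2/3$. This probability is unchanged if queries containing an atypical point are answered with mean $\hat b$. By Lemma 3, the divergence of this modified process from the previous one is at most $6B^2T$. Pinsker's inequality gives $0.6\le\sqrt{3B^2T}$, so $T\ge0.12/B^2$. ∎

### A.7 Proof of Corollary 1

The lower bound on the number of comparisons is Theorem 3. By Markov's inequality, an algorithm with expected error at most $\epsilon/3$ is successful, which gives the lower bound on the expected error.

For the upper bounds, fix $p$ and $Q$. Run the stages of Appendix A.3 with $\lambda=1$ and failure probabilities $4^{-(j+1)}$, whose sum is at most $1/3$. Stage $j$ then has $\ell=O(j+1)$. Since $\beta(t)^{-2}\le\beta_0^{-2}+(\sigma/t)^{2p}$, the total cost is at most a constant times
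$$\frac{dJ^4}{\beta_0^2}+d^{p+1}\Big(\frac\sigma\epsilon\Big)^{2p}\sum_{j\ge0}(j+1)^{3+2p}\,4^{-pj}.$$
The series converges, and the second term dominates for small $\epsilon$.

It remains to bound the expected error. Stage $i$ moves its starting point by at most $3R_i$, whether or not it succeeds. If stage $j$ is the first to fail, the final output is therefore within $R_j+3\sum_{i\le j}R_i\le12R_j$ of $x^*$. Its error is then at most $288\,Q\,2^j\epsilon$. Hence the expected error is at most
$$\epsilon+288\,Q\,\epsilon\sum_{j\ge0}2^j\,4^{-(j+1)}=(1+144\,Q)\,\epsilon .$$
Solving for $\epsilon$ in terms of $T$ completes the proof. ∎
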